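\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{\LARGE\bf An Asymptotic Factor-of-Two Law for Receding-Horizon
Event-Triggered LQG Control of Unstable Plants under Costly, Unreliable
Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent scheduler for event-triggered linear-quadratic Gaussian (LQG)
control over an i.i.d.\ erasure channel optimizes a send/skip plan by a
mixed-integer linear program (MILP), applies the first decision, and plans
again. We ask how it compares with the best causal scheduler and controller.
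Consider a stabilizable plant with spectral radius $\rho>1$, positive definite
stage weights and noise covariance, and a success probability $p<1$ with
$(1-p)\rho^2<1$. As the price $\lambda$ of an attempt grows, the ratio of the
long-run average costs tends to exactly $2$. On a lossless channel it tends
to $1$. The proof rests on new send/skip certificates, which place the trigger
at a squared error near $\sqrt\lambda$ rather than $\lambda$. We also find the
asymptotic ratio for every planning window longer than a constant times
$\ln\ln\lambda$: it rises from $1$ to $2$ as the window grows. The factor $2$
is not a uniform bound, since the ratio is unbounded when the price and a
two-state plant vary together. Finally, any fixed number of exact
dynamic-programming steps on top of the full-horizon MILP value makes the
ratio diverge as $\lambda\to\infty$.
\end{abstract}

\section{INTRODUCTION}
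In a networked control system, every measurement sent to the controller uses
bandwidth and energy. Event-triggered control lets the sensor decide which
measurements are worth that expense \cite{heemels}. In the LQG setting,
certainty equivalence turns this decision into a Markov decision problem for
the estimation error \cite{molin,xu}. That problem has a continuous state of
the same dimension as the plant, so practical schedulers are approximations.

Two kinds of guarantee are available for such approximations. The first
compares a trigger with the optimum. Cogill, Lall and Hespanha \cite{cogill}
gave a quadratic trigger within a factor of six of optimal, and Li and Lemmon
\cite{li} derived performance bounds for related triggers on unstable plants.
The second compares an optimization-based scheduler with a fixed schedule.
Rollout schedulers improve on periodic control \cite{antunes,nishida}, and
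re-solving an open-loop problem at each step is never worse than solving it
once \cite{bertsekas}. Guarantees of the second kind leave the distance to the
optimum undetermined.

Hashemi and Maity wrote the open-loop scheduling problem as a MILP, first for
a lossless link \cite{hm1}, then for an erasure channel \cite{hm2} and for
several agents \cite{hm3}. In \cite{hm2} the MILP is re-solved at every step,
as in model predictive control (MPC). That paper gives two ellipsoids that
certify the first decision, bounds the planned cost against its lossless
counterpart, and shows in simulation that MPC beats a one-shot plan.

We ask how much this scheduler loses against the best causal design. There is
a specific reason to expect a loss. The running scheduler learns whether each
packet arrived, but its plan is made as if it never would. It is classical
that open-loop feedback can be suboptimal and that longer lookahead need not
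help \cite{bertsekas}. To our knowledge, the size of the loss for this
scheduler has not been determined.

We answer the question for unstable plants with Gaussian noise and long-run
average cost, under Assumption~\ref{as:main} below.
\begin{itemize}
\item We derive send/skip certificates of fourth order in the error
(Theorem~\ref{th:cert}). The certificates of \cite{hm2} come from adding or
deleting an attempt. Ours also move one.
\item As communication becomes expensive, the MPC scheduler costs twice the
optimum, however small the fixed positive loss probability is. A suitably
short planning window is asymptotically optimal, and we give the whole
transition between these two cases (Theorem~\ref{th:two}).
\item No constant bounds the ratio over all plants and prices, even with two
states (Theorem~\ref{th:unbounded}).
\item Modeling a fixed number of acknowledgments exactly, with the MILP value
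as terminal cost, makes the ratio diverge with the price
(Theorem~\ref{th:look}).
\end{itemize}

Section~\ref{sec:problem} states the model, and Section~\ref{sec:control}
recalls the controller and scheduler. Section~\ref{sec:main} contains the
results, Section~\ref{sec:example} works through an example, and
Section~\ref{sec:conclusion} concludes. The longer proofs are in the
appendices.

\textit{Notation.} We write $\|x\|_M^2=x^\top Mx$, and $\|\cdot\|$ for the
Euclidean and induced norms. Positive constants $C,c$ may change from line to
line. Unless stated otherwise, they depend only on the plant, the weights, the
noise and initial laws, and $p$. A term $O_\lambda(1)$ stays bounded as
$T\to\infty$ with all other parameters fixed.

\section{Problem Formulation}\label{sec:problem}
The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb{R}^n,
\end{equation}
with Gaussian $x_0$ and i.i.d.\ noise $w_k\sim\mathcal N(0,\Sigma^w)$. The
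scheduler chooses $\theta_k\in\{0,1\}$. The controller receives $x_k$ if
$\theta_k\delta_k=1$ and nothing otherwise. The $\delta_k$ are i.i.d.\
Bernoulli with mean $p$, and $x_0$, $\{w_k\}$, $\{\delta_k\}$ are independent.
Put $q:=1-p$.

A \emph{causal design} chooses $\theta_k$ from $x_0,\dots,x_k$ and the outcomes
of earlier attempts. It chooses $u_k$ from what the controller has received up
to time $k$, including the arrival times. Its cost is
\[
\E\Big[\sum_{k=0}^{T-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2+\lambda\theta_k\big)
+\|x_T\|_{Q_f}^2\Big],
\]
where $Q_f\succeq0$ and $\lambda>0$. The \emph{average cost} is the upper
limit of this quantity divided by $T$, as $T\to\infty$. All our estimates also
hold for the lower limit. We write $J^\star$ for the average cost obtained by
taking the infimum over causal designs for each $T$. This benchmark includes
controllers that draw inferences from silence.

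\begin{assumption}\label{as:main}
The pair $(A,B)$ is stabilizable, $Q,R,\Sigma^w\succ0$, and the spectral radius
$\rho$ of $A$ satisfies $\rho>1$ and $q\rho^2<1$.
\end{assumption}

The last inequality is the usual condition under which attempting at every
step keeps the error covariance bounded \cite{schenato}.

\section{Controller and Scheduler}\label{sec:control}
Let $P_T=Q_f$, $S_k=R+B^\top P_{k+1}B$, $L_k=S_k^{-1}B^\top P_{k+1}A$,
$\Gamma_k=L_k^\top S_kL_k$, and
\begin{equation}\label{eq:ric}
P_k=Q+A^\top P_{k+1}A-\Gamma_k .
\end{equation}
By completion of squares, a causal design of finite cost has cost
\begin{equation}\label{eq:square}
J_{\rm const}+\E\sum_{k=0}^{T-1}\big(\|u_k+L_kx_k\|_{S_k}^2+\lambda\theta_k\big),
\end{equation}
where $0\le J_{\rm const}\le CT$ does not depend on the design.

All the specific schedulers below use the controller $u_k=-L_k\hat x_k$. Here
$\hat x_k=x_k$ after a reception. Otherwise $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$,
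or $\E x_0$ when $k=0$. The error $e_k=x_k-\hat x_k$ and the scheduler-side
error $e_k^s$ satisfy
\[
e_k=(1-\theta_k\delta_k)e_k^s,\qquad e_{k+1}^s=Ae_k+w_k,
\]
with $e_0^s=x_0-\E x_0$. The quadratic term in \eqref{eq:square} is then
$\|e_k\|_{\Gamma_k}^2$.

Fix a window $H\in\{1,2,\dots,\infty\}$. At time $k$, let $e=e_k^s$ and
$h=\min\{H,T-k\}$. A \emph{plan} is a vector
$\Theta=(\vartheta_0,\dots,\vartheta_{h-1})\in\{0,1\}^h$, indexed relative to
$k$. Let $c_{t,\tau}=\sum_{s=\tau}^t\vartheta_s$ and
\begin{align*}
g_{t,0}&=a_t:=\|A^te\|_{\Gamma_{k+t}}^2,\\
g_{t,\tau}&=\tr\big(\Gamma_{k+t}A^{t-\tau}\Sigma^w(A^{t-\tau})^\top\big),
\quad 1\le\tau\le t .
\end{align*}
By \cite[Prop.~2]{hm2}, the expected cost of following the plan is
\begin{equation}\label{eq:plan}
\sum_{t=0}^{h-1}\sum_{\tau=0}^{t}q^{c_{t,\tau}}g_{t,\tau}
+\lambda\sum_{t=0}^{h-1}\vartheta_t .
\end{equation}
The same formula holds for $p=1$ with $0^0=1$ \cite{hm1}. The MILP is a
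linearization of \eqref{eq:plan}, and we work with \eqref{eq:plan} directly.

The \emph{MPC scheduler} minimizes \eqref{eq:plan} and sets
$\theta_k=\vartheta_0$. Ties are broken by any measurable function of $(k,e)$.
Its average cost is $J_H$. The scheduler of \cite{hm2} is the case $H=\infty$.
For that case we write $V_k(e)$ for the minimum of \eqref{eq:plan}, with
$V_T=0$.

\section{Closed-Loop Performance}\label{sec:main}
We first find out when an optimal plan begins with an attempt. Write
$\pi_t=q^{c_{t,0}}$ and $b_t=\sum_{\tau=1}^tg_{t,\tau}$, and define
\begin{gather*}
M_{k,h}=\sum_{t=0}^{h-1}q^t(A^t)^\top\Gamma_{k+t}A^t,\qquad
\alpha_t(e)=\sum_{i=0}^ta_i,\\
\nu(e)=\max_{0\le t<h}\frac{b_0+\dots+b_t}{\alpha_t(e)},\qquad
\chi(e)=\|Ae\|^2_{(\Sigma^w)^{-1}} .
\end{gather*}
We set $\nu(e)=\infty$ if $a_0=0$. Since $\pi_t$ is nonincreasing, summation
by parts gives, for finite $\nu(e)$,
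\begin{equation}\label{eq:abel}
\textstyle\sum_t\pi_tb_t\le\nu(e)\sum_t\pi_ta_t .
\end{equation}
Since $(Ae)(Ae)^\top\preceq\chi(e)\Sigma^w$, we also have
\begin{equation}\label{eq:dom}
a_t\le\chi(e)\,g_{t,1},\qquad t\ge1 .
\end{equation}

\begin{lemma}[Exchange inequalities]\label{le:ex}
Let $0<p<1$ and $\Sigma^w\succ0$, and let $\Theta$ minimize \eqref{eq:plan}.

(i) If $\vartheta_0=0$, then $p\sum_t\pi_ta_t\le\lambda$. If in addition
$\Theta$ has a first attempt, at position $s$, then
\begin{equation}\label{eq:move}
q\,a_0\le\sum_{t\ge s}\pi_t\sum_{\tau=1}^sg_{t,\tau}.
\end{equation}

(ii) If $\vartheta_0=1$, then $\lambda\le p\,\alpha_{h-1}(e)$ and
$\lambda\le p\|e\|^2_{M_{k,h}}(1+\chi(e))$.
\end{lemma}

\begin{proof}
(i) Adding an attempt at position $0$ costs $\lambda$ and saves
$p\sum_t\pi_ta_t$. This gives the first claim. Now move the attempt from $s$
to $0$. The terms with $\tau=0$ and $t<s$ fall by $p\sum_{t<s}a_t\ge pa_0$.
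The weights of the terms with $1\le\tau\le s\le t$ rise from $\pi_t$ to
$\pi_t/q$. Nothing else changes, so optimality gives \eqref{eq:move}.

(ii) Deleting the attempt at position $0$ gives
\begin{equation}\label{eq:delete}
\textstyle\lambda\le p\sum_tq^{c_{t,1}}a_t\le p\,\alpha_{h-1}(e),
\end{equation}
where $c_{0,1}=0$. Let $s$ be the first skip, with $s=h$ if there is none. For
$t<s$ we have $c_{t,1}=t$, so these terms of the sum in \eqref{eq:delete} total
at most $\|e\|_{M_{k,h}}^2$.

If $s<h$, move the attempt from $0$ to $s$. The terms with $\tau=0$ rise by
$p\sum_{t<s}q^ta_t$, those with $1\le\tau\le s\le t$ are multiplied by $q$, and
the rest are unchanged. Keeping only the savings with $\tau=1$ gives
\[
\textstyle\sum_{t\ge s}q^{c_{t,1}}g_{t,1}\le\|e\|^2_{M_{k,h}} .
\]
By \eqref{eq:dom}, the terms of the sum in \eqref{eq:delete} with $t\ge s$
total at most $\chi(e)\|e\|^2_{M_{k,h}}$.
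\end{proof}

\begin{theorem}[Fourth-order certificates]\label{th:cert}
Let $0<p<1$ and $\Sigma^w\succ0$. Every optimal plan begins with a skip if
\begin{equation}\label{eq:skip}
p\|e\|^2_{M_{k,h}}(1+\chi(e))<\lambda\quad\text{or}\quad
p\,\alpha_{h-1}(e)<\lambda .
\end{equation}
Every optimal plan begins with an attempt if $p\|e\|^2_{M_{k,h}}>\lambda$, or
if
\begin{equation}\label{eq:attempt}
p\,\alpha_{h-1}(e)>\lambda\quad\text{and}\quad
pq\|e\|^2_{\Gamma_k}>\lambda\,\nu(e).
\end{equation}
\end{theorem}

\begin{proof}
The skip conditions contradict Lemma~\ref{le:ex}(ii) unless $\vartheta_0=0$.
For the attempt conditions, suppose an optimal plan has $\vartheta_0=0$. Then
$\pi_t\ge q^t$, so Lemma~\ref{le:ex}(i) gives $p\|e\|_{M_{k,h}}^2\le\lambda$.
If the plan has no attempt, the same lemma gives
$p\,\alpha_{h-1}(e)\le\lambda$. Otherwise \eqref{eq:move} and \eqref{eq:abel}
give $qa_0\le\sum_t\pi_tb_t\le\nu(e)\lambda/p$.
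\end{proof}

The second condition in \eqref{eq:skip} is the skip ellipsoid of
\cite[Thm.~1]{hm2}. The first condition in \eqref{eq:skip} and the second in
\eqref{eq:attempt} compare $\lambda$ with a quantity of order $\|e\|^4$,
because $\nu$ is homogeneous of degree $-2$.

\begin{remark}[Scalar plants]\label{re:scalar}
Let $A=\rho>1$, $q\rho^2<1$, $\Sigma^w=1$ and $\Gamma_k\equiv\gamma>0$. Then
$M_{k,h}\le\gamma/(1-q\rho^2)$ and $\nu(e)\le1/((\rho^2-1)e^2)$. The scheduler
skips if
\[
p\gamma e^2(1+\rho^2e^2)<(1-q\rho^2)\lambda .
\]
Once $h$ is large enough that $p\,\alpha_{h-1}(e)>\lambda$, it attempts if
\[
pq\gamma(\rho^2-1)e^4>\lambda .
\]
Neither threshold depends on $h$. \hfill$\blacktriangle$
\end{remark}

After a reception, the squared error grows roughly like $\rho^{2j}$ in the
number $j$ of elapsed steps. It reaches $\lambda$ after about
\[
\ell:=\frac{\ln\lambda}{2\ln\rho}
\]
steps and reaches $\sqrt\lambda$ in half that time. The next theorem turns
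this observation into a statement about cost, in any dimension and for any
Jordan structure.

\begin{theorem}[Factor-of-two law]\label{th:two}
Let Assumption~\ref{as:main} hold and $p<1$. There is a constant $K$ such that,
as $\lambda\to\infty$,
\begin{align}
J^\star&=\Big(1+O\big(\tfrac{\ln\ell}{\ell}\big)\Big)\frac{\lambda}{p\,\ell},
\label{eq:opt}\\
J_H&=\Big(1+O\big(\tfrac{\ln\ell}{\ell}\big)\Big)
\frac{\lambda}{p\max\{\ell-H,\ \ell/2\}},\label{eq:mpc}
\end{align}
uniformly over $K\ln\ell\le H\le\infty$. In particular,
\[
\lim_{\lambda\to\infty}J_\infty/J^\star=2 .
\]
If instead $p=1$, this limit equals $1$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap:two}.

If $H/\ell\to\eta\in(0,1/2]$, the ratio tends to $1/(1-\eta)$. It tends to $2$
for all longer windows. The window $H=\lceil K\ln\ell\rceil$ is asymptotically
optimal and has only $O(\ln\ln\lambda)$ scheduling variables. At high prices,
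truncating the MILP therefore saves about half of the closed-loop cost as well
as most of the computation.

The plant is fixed in Theorem~\ref{th:two}. One may hope that $2$, or some
larger constant, bounds the ratio for every plant and price. A weakly excited
unstable mode rules this out.

\begin{theorem}[No uniform bound]\label{th:unbounded}
Fix $\rho>1$ and $p<1$ with $q\rho^2<1$. Let $A=\diag(\frac12,\rho)$ and
$B=Q=R=I$, and let $Q_f$ be the stabilizing solution of the algebraic Riccati
equation. Let $\Sigma^w=\diag(1,\varepsilon)$ and
$x_0\sim\mathcal N(0,\Sigma^w)$. There is a constant $C$, depending only on
$\rho$ and $p$, such that for all $\lambda\ge1$,
\begin{align*}
J_\infty&\ge\frac{\lambda}{p(\ell+C)}&&\text{if }0<\varepsilon\le1,\\
J^\star&\le C&&\text{if }0<\varepsilon\le\rho^{-2\lambda}.
\end{align*}
Hence $\sup_{\lambda,\varepsilon}J_\infty/J^\star=\infty$.
\end{theorem}
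\noindent\emph{Proof.} See Appendix~\ref{ap:unbounded}.

A standard way to refine an approximate value function is to put exact
dynamic-programming steps in front of it \cite{bertsekas}. Here that would let
the planner anticipate the next few acknowledgments. With
$w\sim\mathcal N(0,\Sigma^w)$, the Bellman operator is
\begin{multline*}
(\mathcal T_kU)(e)=\min_{\theta\in\{0,1\}}\Big\{\lambda\theta+p\theta\,\E U(w)\\
+(1-p\theta)\big(\|e\|_{\Gamma_k}^2+\E U(Ae+w)\big)\Big\}.
\end{multline*}
The \emph{$r$-step lookahead scheduler} applies a minimizing first action in
$(\mathcal T_k\cdots\mathcal T_{k+r-1}V_{k+r})(e_k^s)$, with $r$ reduced to
$T-k$ near the end of the horizon.

\begin{theorem}[Fixed lookahead makes the ratio diverge]\label{th:look}
Let Assumption~\ref{as:main} hold and $p<1$. For each $r\ge1$ there is $c_r>0$
such that, for all $\lambda\ge1$, the $r$-step lookahead scheduler has average
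attempt rate at least $c_r$. Its average cost is therefore at least
$c_r\lambda$, and its ratio to $J^\star$ grows at least in proportion to
$\ln\lambda$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap:look}.

The proof shows why this happens. An open-loop plan needs many attempts to
suppress a large error, so $V_k$ values one reception at many times $\lambda$.
The lookahead scheduler sees that a single attempt buys this reception with
probability $p$. It therefore attempts early, whatever the price.

\section{Numerical Example}\label{sec:example}
The figures in this section are evaluations of the bounds above and involve no
simulation. Take $A=2$, $B=Q=R=\Sigma^w=1$, $x_0\sim\mathcal N(0,1)$ and
$Q_f=2+\sqrt5$. Then $\Gamma_k\equiv\gamma=7+3\sqrt5$. Let $p=0.9$ and
$\lambda=10^8\gamma$.

For $h=50$, the ellipsoids of \cite{hm2} leave the decision open for $|e|$
between about $1.6\times10^{-11}$ and $1.05\times10^4$. For every $h\ge8$,
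Remark~\ref{re:scalar} certifies a skip when $|e|\le63$ and an attempt when
$|e|\ge139$.

Without further receptions, the error $j$ steps after a reception has variance
$v_j=(4^j-1)/3$. Under MPC with $H=\infty$, the expected number of skips
between receptions is therefore at most
\[
\textstyle\sum_{j\ge1}\min\big\{1,\ 139\sqrt{2/(\pi v_j)}\big\}\le8.502 .
\]
The expected number of attempts is $1/p$, so the mean time between receptions
is at most $9.62$. Lemma~\ref{le:count} below gives
$J_\infty\ge1.15\times10^7\gamma$.

For comparison, consider the rule that waits until the last reception is $13$
steps old and then attempts until it succeeds. Rules of this threshold type are
studied in \cite{leong}. Its mean time between receptions is $12+1/p$, and its
expected cost over that time is at most $\lambda/p+4^{13}\gamma/6$, apart from
$J_{\rm const}$. Its average cost is below $9.33\times10^6\gamma$. The MPC
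scheduler is thus at least $23\%$ more expensive than a rule that never looks
at the state. This is well short of the limiting factor $2$: the error term in
Theorem~\ref{th:two} decays only logarithmically in $\lambda$.

\section{CONCLUSIONS}\label{sec:conclusion}
Under Assumption~\ref{as:main}, re-solving the full-horizon scheduling MILP
costs asymptotically twice the optimum when attempts are expensive and the loss
probability is positive. A window of order $\ln\ln\lambda$ removes the
asymptotic loss, while a fixed amount of exact lookahead makes the ratio
diverge. These results do not cover stable or marginally stable plants, and
they do not exclude good performance at moderate prices. Whether
$J_\infty\le2J^\star$ holds at every price for scalar plants remains open.

\appendices
\section{Auxiliary Estimates}\label{ap:aux}
Assumption~\ref{as:main} is in force throughout the appendices. Let $d$ be the
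size of a largest Jordan block of $A$ among the eigenvalues of modulus $\rho$,
and let $\mu$ be its eigenvalue. Put $\varphi_j=(j+1)^{d-1}\rho^j$. Then
$\|A^j\|\le C\varphi_j$ and $\sum_{i\le j}\varphi_i^2\le C\varphi_j^2$.

The matrices $P_k,\Gamma_k$ are uniformly bounded and converge to limits
$P,\Gamma$ as $T-k\to\infty$. Together with $q\rho^2<1$, this gives
\begin{equation}\label{eq:basic}
\|M_{k,h}\|\le C,\qquad b_0+\dots+b_t\le C\varphi_t^2 .
\end{equation}
If $v$ is a unit eigenvector for $\mu$, then \eqref{eq:ric} gives
$v^*\Gamma v=(\rho^2-1)v^*Pv+v^*Qv>0$. Hence there is $n_0\ge1$ such that, for
$k\le T-n_0$ and $j\ge0$,
\begin{equation}\label{eq:visible}
\tr\big(\Gamma_kA^j(A^j)^\top\big)\ge\|\Gamma_k^{1/2}A^jv\|^2\ge c\rho^{2j}.
\end{equation}

Treat time $-1$ as a reception and put $w_{-1}=x_0-\E x_0$. A \emph{cycle} runs
from a reception time $\sigma$ to the next one, $\sigma+D$. The \emph{age} at
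time $\sigma+j$ is $j$. For all $j\ge1$, define
\[
\textstyle\xi_j=\sum_{i=1}^jA^{j-i}w_{\sigma+i-1}.
\]
Then $e^s_{\sigma+j}=\xi_j$ for $1\le j\le D$.

Let $\F_k$ be generated by $w_{-1},\dots,w_{k-1}$ and
$\delta_0,\dots,\delta_k$, with $\F_{-1}$ trivial. All statements about a
single cycle are conditional on $\F_\sigma$. The $\xi_j$ are then centered
Gaussian, $\E\|\xi_j\|^2\le C\varphi_j^2$, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}\xi_j\succeq A^{j-2}\Sigma^w(A^{j-2})^\top,\qquad j\ge2 .
\end{equation}

\begin{lemma}[Growth of the error]\label{le:growth}
Let $j\ge2$, $k=\sigma+j\le T-n_0$, and $\zeta=1/(4d+2)$.

(a) For every $\F_\sigma$-measurable vector $f$ and every $x>0$,
\[
\Pr\big(\|S_k^{1/2}L_k\xi_j+f\|\le x\rho^j\big)\le Cx .
\]

(b) For every $z>0$, with probability at least $1-Cj^{2d}z^{-\zeta}$, the
planning data at time $k$ satisfy
\[
\alpha_t(\xi_j)\ge\frac{\varphi_t^2\rho^{2j}}{z}\ \ (0\le t<T-k),\qquad
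\nu(\xi_j)\le\frac{Cz}{\rho^{2j}} .
\]
\end{lemma}

\begin{proof}
(a) By \eqref{eq:visible} and \eqref{eq:cov}, the covariance of
$S_k^{1/2}L_k\xi_j$ has trace at least $c\rho^{2j}$. Some coordinate therefore
has density bounded by $C\rho^{-j}$.

(b) Take Jordan coordinates $y_1,\dots,y_d$ for the chosen block. These are
complex linear functionals with $y_i(Ax)=\mu y_i(x)+y_{i+1}(x)$ and
$y_{d+1}=0$, scaled so that $|y_i(x)|\le\|x\|$. By \eqref{eq:cov}, the real or
imaginary part of $y_d(\xi_j)$ has variance at least $c\rho^{2j}$.

Let $e=\rho^{-j}\xi_j$ and $\kappa\ge1$. Markov's inequality, this variance
bound and (a) show that, outside an event of probability $Cj^{2d}/\kappa$,
\[
\|e\|\le\kappa,\qquad|y_d(e)|\ge1/\kappa,\qquad\|e\|_{\Gamma_k}\ge1/\kappa .
\]
Assume these three bounds. Then $\|A^te\|\ge|y_d(A^te)|\ge\rho^t/\kappa$ for
all $t$. Also
\[
\textstyle y_1(A^te)=\sum_{i=0}^{d-1}\binom ti\mu^{t-i}y_{i+1}(e).
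\]
If $d\ge2$ and $t\ge C_1\kappa^2$ with $C_1$ large, the last term dominates:
\[
\|A^te\|\ge\rho^t\big(ct^{d-1}/\kappa-C\kappa t^{d-2}\big)\ge c\varphi_t/\kappa .
\]
Using $\|A^te\|\ge\rho^t/\kappa$ in the remaining cases, we obtain
$\|A^te\|\ge c\kappa^{1-2d}\varphi_t$ for every $t\ge0$.

Telescoping \eqref{eq:ric} gives
\[
\alpha_t(e)=\sum_{i=0}^t\|A^ie\|_Q^2+\|A^{t+1}e\|^2_{P_{k+t+1}}-\|e\|^2_{P_k}.
\]
Thus $c\|A^te\|^2\le\alpha_t(e)+C\kappa^2$. Since
$\alpha_t(e)\ge a_0\ge\kappa^{-2}$, the right side is at most
$C\kappa^4\alpha_t(e)$. Hence $\alpha_t(e)\ge c_1\kappa^{-4d-2}\varphi_t^2$ for
a constant $c_1>0$. Choose $\kappa=(c_1z)^\zeta$. If this is less than $1$, the
probability bound is trivial after enlarging $C$. The bound on $\nu$ follows
from \eqref{eq:basic}.
\end{proof}

The \emph{age-$m$ rule} attempts exactly when the age is at least $m$. To count
the cycles of a given scheduler, we choose $T'\le T$ with $T-T'=O_\lambda(1)$
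and replace the scheduler by an age-$m$ rule at all times $k\ge T'$, continuing
past $T$. Nothing before $T'$ changes. Let $N$ be the number of cycles that
start before $T'$.

\begin{lemma}[Counting attempts]\label{le:count}
Suppose $0<m_-\le\E[D\mid\F_\sigma]\le m_+$ in every cycle of the modified
scheduler. Then
\[
T/m_+-O_\lambda(1)\le\E N\le T/m_-+O_\lambda(1),
\]
and the original scheduler satisfies
$p\,\E\sum_{k<T}\theta_k=\E N+O_\lambda(1)$.
\end{lemma}

\begin{proof}
Whether $i\le N$ is known at the start of cycle $i$. So the expected total
length of the first $N$ cycles lies between $m_-\E N$ and $m_+\E N$. That
length is at least $T'$, and at most $T'+m+1$ plus a geometric waiting time.
Finally, $N-1=\sum_{k<T'}\theta_k\delta_k$, and $\delta_k$ is independent of
$\theta_k$.
\end{proof}

Suppose the original decision is a function of $(k,e_k^s)$. Let $\mathcal S_j$
be the event that the modified scheduler would skip at time $\sigma+j$ with age
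$j$ and error $\xi_j$. If $D>j$ and none of
$\mathcal S_{j'+1},\dots,\mathcal S_j$ occurs, then
$\delta_{\sigma+j'+1}=\dots=\delta_{\sigma+j}=0$. Hence, for integers
$0\le j'\le j$,
\begin{equation}\label{eq:tail}
\textstyle\Pr(D>j)\le q^{j-j'}+\sum_{i>j'}\Pr(\mathcal S_i).
\end{equation}

\begin{lemma}[Estimation cost]\label{le:est}
Let $\mathcal E=\E\sum_{k<T}\|e_k\|^2_{\Gamma_k}$ and $M_k=M_{k,T-k}$. For every
causal scheduler,
\begin{gather}
\textstyle\mathcal E\le CT+p\,\E\sum_{k<T}(1-\theta_k)\|e_k^s\|^2_{M_k},
\label{eq:est}\\
\textstyle\E\sum_{k<T}\|e_k\|^2\le C(\mathcal E+T).\label{eq:euclid}
\end{gather}
\end{lemma}

\begin{proof}
We have $M_k=\Gamma_k+qA^\top M_{k+1}A$ with $M_T=0$. Therefore
\begin{multline*}
\E\big[\|e_k\|^2_{\Gamma_k}+q\|e^s_{k+1}\|^2_{M_{k+1}}\big]\\
=\E\big[(q+p(1-\theta_k))\|e_k^s\|^2_{M_k}\big]+q\tr(M_{k+1}\Sigma^w).
\end{multline*}
Summing over $k$ gives \eqref{eq:est}. By \eqref{eq:ric} and
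$\|e_k\|_{P_k}\le\|e_k^s\|_{P_k}$,
\[
\E\|e_k\|_Q^2\le\E\big[\|e_k\|^2_{\Gamma_k}+\|e^s_k\|^2_{P_k}
-\|e^s_{k+1}\|^2_{P_{k+1}}\big]+C .
\]
Summing and using $Q\succ0$ gives \eqref{eq:euclid}.
\end{proof}

\section{Proof of Theorem~\ref{th:two}}\label{ap:two}
\begin{proof}
Throughout, $\lambda=\rho^{2\ell}$ is large.

\emph{Lower bound for every causal design.} This step allows $p=1$. Let
$X_k=\|u_k+L_kx_k\|^2_{S_k}$ and $T'=T-n_0$. On the event $j<D$, the inputs up
to time $\sigma+j$ are those that the controller applies when nothing arrives
after $\sigma$. Those inputs are $\F_\sigma$-measurable. So on this event, with
$k=\sigma+j$,
\[
X_k=\|S_k^{1/2}L_k\xi_j+f\|^2
\]
for an $\F_\sigma$-measurable $f$. For $j\ge2$ and $k<T'$,
Lemma~\ref{le:growth}(a) gives $\Pr(j<D,\ X_k\le\lambda)\le C\rho^{\ell-j}$.

Summing over $j$, the interval $[\sigma,\sigma+D)$ contains in expectation at
most $\ell+C$ times $k<T'$ with $X_k\le\lambda$. Counting these times and the
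others separately gives
\[
\textstyle T'\le(\ell+C)\big(1+p\,\E\sum_k\theta_k\big)
+\lambda^{-1}\E\sum_kX_k .
\]
Once $p(\ell+C)\ge1$, this and \eqref{eq:square} imply
\begin{equation}\label{eq:lower}
J^\star\ge\frac{\lambda}{p(\ell+C)} .
\end{equation}

\emph{Cycle length under MPC.} Now let $p<1$. Put
\[
m=\max\{\ell-H,\ell/2\},\qquad
\Lambda=\rho^{2m}=\max\{\lambda\rho^{-2H},\sqrt\lambda\}.
\]
Use the age-$m$ rule from $T'=T-n_0-\lceil\ell\rceil$ on. For $k<T'$ we have
$h\ge\min\{H,\ell\}$, and so
\begin{equation}\label{eq:Lam}
\lambda\le\rho^{2h}\Lambda,\qquad\lambda\le\Lambda^2 .
\end{equation}

The scheduler skips whenever $\|e\|^2\le c\ell^{-2d}\Lambda$, for $c$ small. If
$H\ge\ell/2$, then $\Lambda=\sqrt\lambda$, and the first condition in
\eqref{eq:skip} holds by \eqref{eq:basic}. If $H<\ell/2$, then
$\alpha_{h-1}(e)\le C\ell^{2d}\rho^{2H}\|e\|^2$, and the second condition
holds. Markov's inequality now gives, for $s>0$,
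\begin{equation}\label{eq:early}
\Pr(D\le m-s)\le\sum_{j\le m-s}\frac{C\ell^{2d}\varphi_j^2}{\Lambda}
\le C\ell^{4d}\rho^{-2s}.
\end{equation}

Next let $j\ge m$ and $\sigma+j<T'$. Apply Lemma~\ref{le:growth}(b) with
$z=c_2\rho^{2(j-m)}$. On the event in that lemma,
\[
\|\xi_j\|^2_{\Gamma_k}\ge\frac{\Lambda}{c_2},\quad
\alpha_{h-1}(\xi_j)\ge\frac{\rho^{2h-2}\Lambda}{c_2},\quad
\nu(\xi_j)\le\frac{Cc_2}{\Lambda}.
\]
For a small constant $c_2$, these bounds and \eqref{eq:Lam} imply
\eqref{eq:attempt}. Hence
\[
\Pr(\mathcal S_j)\le Cj^{2d}\rho^{-2\zeta(j-m)},\qquad j\ge m .
\]
This also holds when $\sigma+j\ge T'$, where $\mathcal S_j$ is empty. Apply
\eqref{eq:tail} with $j=\lfloor m+s\rfloor$ and $j'=\lfloor m+s/2\rfloor$,
using $i\le\ell(1+i-m)$ for $i\ge m$. Together with \eqref{eq:early}, this
gives
\[
\Pr(|D-m|>s)\le C\ell^{4d}\exp(-cs),
\]
with constants independent of $H$.

Integrating this tail gives $\E|D-m|\le C\ln\ell$. It also gives an integer
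$\bar m\le m+C\ln\ell$ with $\E(D-\bar m)^+\le1/\ell$. Since $m\ge\ell/2$,
Lemma~\ref{le:count} yields
\begin{equation}\label{eq:N}
\E N=\big(1+O(\ln\ell/\ell)\big)\,T/m+O_\lambda(1),
\end{equation}
and the communication cost is $(\lambda/p)\E N+O_\lambda(1)$.

\emph{Estimation cost under MPC.} We have
$\|M_k-M_{k,h}\|\le C\sum_{t\ge H}q^t\varphi_t^2$, which tends to $0$ as
$H\to\infty$. At a skip, $e_k^s=e_k$. So for $H\ge K\ln\ell$ and large
$\lambda$, inequality \eqref{eq:euclid} lets us absorb the difference into the
left side of \eqref{eq:est}:
\[
\textstyle\mathcal E\le CT+2\,\E\sum_{k<T}Y_k,\quad
Y_k=p(1-\theta_k)\|e_k^s\|^2_{M_{k,h}} .
\]
By Theorem~\ref{th:cert} and \eqref{eq:basic},
$Y_k\le\min\{\lambda,C\|e_k^s\|^2\}$. The times $k\ge T'$ therefore contribute
$O_\lambda(1)$. The times $k<T'$ in $(\sigma,\sigma+D]$ contribute in
expectation at most
\[
C\sum_{j\le\bar m}\varphi_j^2+\lambda\,\E(D-\bar m)^+
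\le\ell^{C_2}\Lambda+\lambda/\ell ,
\]
where $C_2$ does not depend on $K$ or $H$. We have
$\Lambda/\lambda\le\max\{\ell^{-2K\ln\rho},\rho^{-\ell}\}$. Choosing $K$ with
$2K\ln\rho\ge C_2+1$ makes the contribution at most $2\lambda/\ell$. Thus
\[
\mathcal E\le CT+(4\lambda/\ell)\,\E N+O_\lambda(1).
\]
With \eqref{eq:square} and \eqref{eq:N}, this proves \eqref{eq:mpc}. Taking
$H=\lceil K\ln\ell\rceil$ in \eqref{eq:mpc} and using \eqref{eq:lower} proves
\eqref{eq:opt}.

\emph{The lossless channel.} We use the classical open-loop feedback argument
\cite{bertsekas}. For $H=\infty$, the tail of an optimal plan is a feasible plan
at the next step. Under MPC, therefore,
\[
V_k(e_k^s)\ge\E\big[\|e_k\|^2_{\Gamma_k}+\lambda\theta_k
+V_{k+1}(e^s_{k+1})\mid e_k^s\big].
\]
Summing shows that MPC costs at most $J_{\rm const}+\E V_0(e_0^s)$, and hence
no more than any fixed schedule. For $p=1$, the schedule of period
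$m=\lfloor\ell-\sqrt\ell\rfloor$ has average cost at most
$C+(\lambda+C\varphi_m^2)/m=(1+o(1))\lambda/\ell$. With \eqref{eq:lower}, this
gives $J_\infty/J^\star\to1$.
\end{proof}

\section{Proof of Theorem~\ref{th:unbounded}}\label{ap:unbounded}
\begin{proof}
Here constants depend only on $\rho$ and $p$. The Riccati recursion decouples,
so $\Gamma_k\equiv\diag(\gamma_1,\gamma_2)$ with $\gamma_1,\gamma_2>0$. For
$\tau\ge1$,
\[
g_{t,\tau}=\gamma_14^{\tau-t}+\varepsilon\gamma_2\rho^{2(t-\tau)} .
\]

\emph{Lower bound on $J_\infty$.} Choose $T'$ so that
$p\gamma_2\varepsilon\rho^{2(h-1)}>1$ for $k<T'$, and use the age-$1$ rule from
$T'$ on. Write $e=(e^{(1)},e^{(2)})$. Suppose that $k<T'$, that
$|e^{(2)}|^2\ge\varepsilon\lambda$, and that an optimal plan begins with a
skip. Then $p\,\alpha_{h-1}(e)>\lambda$, so by Lemma~\ref{le:ex}(i) the plan
has a first attempt, at some position $s$. We have
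\[
\sum_{t\ge s}\sum_{\tau=1}^s4^{\tau-t}\le\frac{16}9,\qquad
\sum_{\tau=1}^s\gamma_2\rho^{2(t-\tau)}\le\frac{a_t}{(\rho^2-1)|e^{(2)}|^2}.
\]
Substituting into \eqref{eq:move} and using $p\sum_t\pi_ta_t\le\lambda$ gives
\[
q\gamma_1|e^{(1)}|^2\le\frac{16}9\gamma_1+\frac1{p(\rho^2-1)} .
\]
So there is a constant $C_3$ such that the scheduler attempts whenever
$|e^{(1)}|>C_3$ and $|e^{(2)}|^2\ge\varepsilon\lambda$.

The variance of $\xi_j^{(2)}$ is at least $\varepsilon\rho^{2j-2}$. Hence
$\Pr(|\xi^{(2)}_j|^2<\varepsilon\lambda)\le C\rho^{\ell-j}$. Given
$\F_{\sigma+j-1}$, the variable $\xi^{(1)}_j$ is Gaussian with variance $1$. So
the event $\{|\xi_j^{(1)}|>C_3,\ \delta_{\sigma+j}=1\}$ has conditional
probability at least $c$.

If $D>\ell+s$, then either $|\xi_j^{(2)}|^2<\varepsilon\lambda$ at some age in
$(\ell+s/2,\ell+s]$, or the preceding event fails at all these ages. Therefore
$\Pr(D>\ell+s)\le C\exp(-cs)$, and $\E D\le\ell+C$. Lemma~\ref{le:count} gives
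the lower bound.

\emph{Upper bound on $J^\star$.} Let $\varepsilon\le\rho^{-2\lambda}$ and use
the age-$\lceil\lambda\rceil$ rule. Since $D\ge\lambda$, its average
communication cost is at most $1/p$. Its ages are independent of the noise, and
it skips only at ages $j<\lambda$. At those ages,
\[
\E\|\xi_j\|^2\le\frac43+\frac{\varepsilon\rho^{2j}}{\rho^2-1}\le C .
\]
The constants in \eqref{eq:square} and \eqref{eq:est} are uniform in
$\varepsilon\le1$. Hence $J^\star\le C$.
\end{proof}

\section{Proof of Theorem~\ref{th:look}}\label{ap:look}
\begin{proof}
Put $\widetilde V_k(e)=V_k(e)-V_k(0)\ge0$ and $h=T-k$.

\emph{Upper bound on $\widetilde V_k$.} Take a plan that is optimal for $e=0$.
Let $s$ be its first skip among the positions $s\ge1$, with $s=h$ if there is
none. Adding an attempt at $s$ shows that
$p\sum_{t\ge s}q^{c_{t,1}}g_{t,1}\le\lambda$. Also
$\sum_{1\le t<s}q^{c_{t,1}}g_{t,1}=\sum_{1\le t<s}q^tg_{t,1}\le C$. Evaluating
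this plan at $e$ and using \eqref{eq:dom} gives
\begin{equation}\label{eq:Vup}
\widetilde V_k(e)\le a_0+\chi(e)(C+\lambda/p)\le C\lambda\|e\|^2 .
\end{equation}

\emph{Lower bound on $\widetilde V_k$.} Fix an integer $N_0\ge1$ and let
$h\ge N_0+n_0$. A plan with fewer than $N_0$ attempts skips at some position in
$\{1,\dots,N_0\}$. By \eqref{eq:visible}, adding an attempt there saves at least
\[
pq^{N_0}g_{h-n_0,1}\ge cq^{N_0}\rho^{2h}.
\]
This exceeds $\lambda$ once $h\ge h_0$, for some $h_0\ge N_0+n_0$ that does not
depend on $e$ or $T$. For such $h$, every optimal plan has at least $N_0$
attempts.

Take an optimal plan for $e$, delete its first $N_0$ attempts, and evaluate the
result at error $0$. Consider a term with $\tau\ge1$. If $\tau$ lies after the
last deleted attempt, the term is unchanged. Otherwise its new count is
$(c_{t,0}-N_0)^+$, so its new weight is at most $q^{-N_0}\pi_t$. Hence
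\[
\textstyle V_k(0)\le V_k(e)-N_0\lambda-\sum_t\pi_ta_t+q^{-N_0}\sum_t\pi_tb_t .
\]
By \eqref{eq:abel},
\begin{equation}\label{eq:Vlow}
\widetilde V_k(e)\ge N_0\lambda\quad\text{if }\nu(e)\le q^{N_0}
\text{ and }h\ge h_0 .
\end{equation}

\emph{The lookahead decision.} Subtracting a constant from the terminal cost
does not change any decision. Let
$U=\mathcal T_{k+1}\cdots\mathcal T_{k+r-1}\widetilde V_{k+r}$, where the
product is empty if $r=1$. The scheduler attempts whenever
\begin{equation}\label{eq:lookatt}
p\big(\E U(Ae+w)-\E U(w)\big)>\lambda .
\end{equation}
Choosing $\theta=0$ in each operator and using \eqref{eq:Vup} gives
$\E U(w)\le C_r\lambda$. For every $G\ge0$ we have
$(\mathcal T_iG)(e)\ge q\,\E G(Ae+w)$. So at $k=\sigma+j$ and $e=\xi_j$,
\[
\E U(Ae+w)\ge q^{r-1}\,\E\big[\widetilde V_{k+r}(\xi_{j+r})\mid\xi_j\big].
\]

Choose $N_0$, independently of $\lambda$, with $p(q^{r-1}N_0/2-C_r)>1$. Use the
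age-$1$ rule from $T'=T-r-h_0$ on, and let $k<T'$. Let $\mathcal G$ be the event
that $\nu(\xi_{j+r})>q^{N_0}$, with $\nu$ evaluated at time $k+r$. If
$\Pr(\mathcal G\mid\xi_j)\le1/2$, then \eqref{eq:Vlow} implies
\eqref{eq:lookatt}. Markov's inequality therefore gives
$\Pr(\mathcal S_j)\le2\Pr(\mathcal G)$.

Apply Lemma~\ref{le:growth}(b) at age $j+r$ with $z=cq^{N_0}\rho^{2(j+r)}$. It
gives $\Pr(\mathcal S_j)\le C_r'\exp(-cj)$, where $C_r'$ does not depend on
$\lambda$. By \eqref{eq:tail} with $j'=\lfloor j/2\rfloor$, the mean cycle
length is bounded independently of $\lambda$. Lemma~\ref{le:count} then gives
an attempt rate of at least $c_r>0$. The claim about the ratio follows from
\eqref{eq:opt}.
\end{proof}

\end{document}
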